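# A stable, drifting figure-eight in swarms with long communication delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-propelled agents with delayed spring coupling are known to form rings and rigidly rotating states, and they cannot fly in a straight line at constant speed once the delay is long. We show that these two patterns do not exhaust the attractors, and that long delay does not prevent migration. For the noiseless, globally coupled planar model with at least three agents and any positive parameters, we construct a further state at every sufficiently long delay $\tau$. The agents fly together along a path that approaches Euler's figure-eight elastica as $\tau\to\infty$, and the figure drifts sideways at a speed asymptotic to an explicit multiple of $\tau^{-3}$. We prove that this state is locally exponentially stable, up to rigid motions and time shifts. The delay threshold is not explicit, but it is independent of the number of agents.

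## I. INTRODUCTION

Animals and robots that move in groups act on information that is already old. Such delays change which collective motions are possible, and their effect has been studied in theory [1,2] and in experiments with robots [3]. Anyone who uses a swarm model as a controller needs to know which stable motions it has.

A standard model combines self-propulsion, friction and attraction to the past positions of the other agents. Without noise it reads

$$m\ddot{\mathbf r}_l=\big[\alpha-\beta|\dot{\mathbf r}_l|^2\big]\dot{\mathbf r}_l+\frac{a}{N-1}\sum_{l'\ne l}\big[\mathbf r_{l'}(t-\tau)-\mathbf r_l\big],\tag{1}$$

where $\mathbf r_1,\dots,\mathbf r_N\in\mathbb R^2$ and all parameters are positive. Uniform straight flight requires $a\tau<\alpha$. The simulations of Mier-y-Teran-Romero, Forgoston and Schwartz [2] found two robust patterns, the ring and the rotating state. The other patterns that they saw needed highly symmetric initial data. Hindes, Edwards, Kamimoto, Triandaf and Schwartz [4] then computed stability boundaries for the two robust patterns at large $N$. More complicated motion has been found numerically when the delay depends on range [5].

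It is natural to ask whether the diagram of [4] can be improved to a classification, in which generic initial data with $a\tau>\alpha$ lead to a ring or a rotating state. We show that it cannot, for any coupling strength. At long delay, an open set of initial data converges to a figure-eight that travels off to infinity. We know of no earlier report of this state.

Several ingredients come from elsewhere. Viewing a long delay interval as a spatial domain, and moving a periodic orbit between delays, are established methods [6,7]. The large-delay Floquet theory of [8] keeps the period fixed, whereas ours grows with $\tau$. Our leading-order dynamics is the modified Korteweg–de Vries (mKdV) curve flow of Goldstein and Petrich [9], whose figure-eight solution is well known [10]. The stability of the planar figure-eight as an elastic wire is classical [11]. These facts do not imply attraction, because the mKdV flow is conservative. Attraction depends on the next order, as for weakly dissipative KdV waves [12], where the corresponding signs were established with computer assistance [13]. Here we determine all the signs by hand, using explicit eigenfunctions in the spirit of [14].

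## II. FIGURE-EIGHT PATTERN AND STABILITY

Let $k$ be the modulus at which the complete elliptic integrals satisfy $2E=K$. The classical values are $k^2=0.8261\ldots$ and $K=2.321\ldots$ (see [10] for $k^2$). Put $L=4K$ and $\theta_0(s)=2\arcsin(k\,\mathrm{sn}\,s)$. The curve of length $L$ with tangent angle $\theta_0$ is Euler's figure-eight, with its long axis vertical. Define

$$t_0=\sqrt{2m/a},\qquad v=\sqrt{(\alpha+\sqrt{2ma})/\beta}.\tag{2}$$

**Theorem.** *Fix $m,\alpha,\beta,a>0$. There is a $\tau_0$ such that, for all $\tau\ge\tau_0$ and $N\ge3$, Eq. (1) has a solution $\mathbf r_1=\dots=\mathbf r_N=\mathbf R(t)$ with the following properties.*

*(i) $\mathbf R(t+P)=\mathbf R(t)+(d,0)$, where*

$$P=\tau+t_0+O(\tau^{-2}),\qquad d=\frac{8K^2}{3}\,\frac{v\,t_0^3}{\tau^2}\,\big[1+O(\tau^{-1})\big].\tag{3}$$

*(ii) $\dot{\mathbf R}(t)=v\,(\cos\theta_0,\sin\theta_0)(Lt/P)+O(\tau^{-1})$, uniformly in $t$.*

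*(iii) Every solution whose history on $[-\tau,0]$ is sufficiently $C^1$-close to this one converges exponentially to a rotated, translated and time-shifted copy of it.*

The drift is perpendicular to the long axis, in the direction in which the agents move at the two tips.

To begin, measure time in units of $t_0$ and length in units of $vt_0$. With $b=2\beta v^2/\sqrt{2ma}$, Eq. (1) becomes

$$z_l+\dot z_l+\tfrac12\ddot z_l+\tfrac b2(|\dot z_l|^2-1)\dot z_l=\frac1{N-1}\sum_{l'\neq l}z_{l'}(t-\tau).\tag{4}$$

Expanding the square shows that

$$|1+B\zeta+\tfrac12\zeta^2|^2\ge1+\tfrac14|\zeta|^4\qquad(B\ge1,\ \mathrm{Re}\,\zeta\ge0).\tag{5}$$

Equality holds for $B=1$ and imaginary $\zeta$. Informally, a swarm at unit speed retraces its previous lap, and slow bends are damped only at fourth order in their frequency. Third-order dispersion therefore selects the shape, and the weak damping decides its stability.

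Below, functions of $s$ have period $L$, a prime or $\partial$ denotes $d/ds$, and $\langle\cdot\rangle$ is the mean. Fourier coefficients $W_n$ are indexed by $n\in(2\pi/L)\mathbb Z$, and $\|W\|_j^2=\sum(1+n^2)^j|W_n|^2$. The operator $\partial^{-1}$ annihilates constants and has symbol $1/(in)$ otherwise. Constants in $O(\cdot)$ and $\lesssim$ depend only on $b$ and the Sobolev index.

### A. Elastica

Write $\kappa=\theta_0'=2k\,\mathrm{cn}\,s$, $C=\cos\theta_0$, $S=\sin\theta_0$, $e_\parallel=(C,S)$, $e_\perp=(-S,C)$ and $\sigma=2k^2-1$. The only numerical fact that we need is $0<\sigma<2/3$. We have

$$\kappa'=-S,\quad \kappa^2=2(C+\sigma),\quad \langle C\rangle=\langle S\rangle=0,\quad\langle C^2\rangle=\tfrac13,\quad\langle C^3\rangle=\tfrac{2\sigma}{15}.\tag{6}$$

The last two relations follow by averaging $C''=1-2\sigma C-3C^2$ and $(CC')'$, using $C'^2=2(C+\sigma)(1-C^2)$. Define

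$$\ell=-\partial^2-C,\qquad \mathcal H(\phi)=\langle\bar\phi\,\ell\phi\rangle,\qquad\mathcal A=\partial^3+(C+\kappa^2)\partial.\tag{7}$$

First we recall the positivity of the elastic energy: *if $\langle C\phi\rangle=0$, then $\mathcal H(\phi)\ge0$, with equality only for $\phi\in\mathrm{span}(1,\kappa)$.* Indeed, $\mathrm{dn}$, $\mathrm{cn}$ and $\mathrm{sn}$ are eigenfunctions of $\ell$ with eigenvalues $k^2-1$, $0$ and $k^2$. By Sturm's theorem these are the lowest three. Since $\ell1=-C$, adding a constant to $\phi$ leaves $\mathcal H$ unchanged. Choosing the constant to make $\phi$ orthogonal to $\mathrm{dn}$ proves the claim.

Next we describe the eigenfunctions of $\mathcal A$. Differentiation gives $\mathcal A1=\mathcal A\kappa=0$ and

$$(\mathcal A\phi)\,e_\perp=\big[(\kappa\phi'-\kappa'\phi)e_\parallel-(\ell\phi)e_\perp\big]'.\tag{8}$$

Pairing Eq. (8) with the vector in brackets shows that $\ell\mathcal A$ is skew-symmetric. Suppose that $\mathcal A\psi=i\omega\psi$ with $\psi\neq0$ and $\omega\in\mathbb C\setminus\{0\}$. Equation (8) gives $\langle\psi e_\perp\rangle=0$. Hence $\mathcal H(\psi)>0$, and skewness forces $\omega$ to be real.

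Let $\tilde\psi$ be a periodic primitive of $\ell\psi$. Then $(\mathcal A\tilde\psi)'=-\mathcal A^*\ell\psi=\ell\mathcal A\psi=i\omega\tilde\psi'$, so exactly one such primitive lies in the same eigenspace. Integration by parts shows that $\psi\mapsto\tilde\psi$ is skew for the inner product $\mathcal H$. The eigenspace therefore has a basis with $\tilde\psi=-i\nu\psi$, where $\nu$ is real and nonzero. For such a basis vector,

$$\psi''=i\nu\psi'-C\psi,\qquad(\kappa^2-\nu^2)\psi'=\big[\kappa\kappa'+i(\omega+\nu C)\big]\psi,$$

where the second equation comes from inserting the first into $\mathcal A\psi=i\omega\psi$.

Multiply the second equation by $\bar\psi$. By its real part and analyticity, $|\psi|^2$ is a multiple of $\nu^2-\kappa^2$. The multiple is positive because $\kappa$ has zeros. Normalize it to one and put $\xi=-\omega/\nu$. The imaginary part, followed by a computation of $(|\psi|^2)''$, gives

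$$|\psi|^2=\nu^2-\kappa^2,\qquad\mathrm{Im}(\psi'\bar\psi)=\nu(\xi-C),\qquad|\psi'|^2=\nu^2\xi-S^2.\tag{9}$$

In particular $\xi>0$. The identity $|\psi'\bar\psi|^2=|\psi|^2|\psi'|^2$ now reduces to

$$\|\psi\|_0^2=\nu^2-2\sigma=\xi+1/\xi.\tag{10}$$

Thus $\omega^2=\xi^3+2\sigma\xi^2+\xi$, so $\omega$ determines $\xi$ and $\nu$. Equations (9) and (10) therefore hold for every suitably normalized eigenfunction.

Lastly, let $X(\psi)=\langle\kappa^3\psi'\rangle$. From $\kappa''=-C\kappa$ and $\ell S=\kappa^2S$ we obtain two expressions for it:

$$X=\langle\kappa\mathcal A\psi\rangle=i\omega\langle\kappa\psi\rangle,\qquad X=3\langle S\,\ell\psi\rangle=3i\nu\langle\kappa C\psi\rangle.\tag{11}$$

Hence $\psi$ is orthogonal to $\kappa(\xi+3C)$. By Eq. (6), the means of $\xi+3C$ and of its square, with weight $\kappa^2/\langle\kappa^2\rangle$, are $\xi+1/\sigma$ and $\xi^2+2\xi/\sigma+21/5$. Removing from $\kappa$ its component along $\kappa(\xi+3C)$ and applying Cauchy–Schwarz, we find

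$$G:=\frac{|\langle\kappa\psi\rangle|^2}{\langle\kappa^2\rangle}\le\frac{21/5-\sigma^{-2}}{\xi^2+2\xi/\sigma+21/5}\,\|\psi\|_0^2\le\frac{2\|\psi\|_0^2}{\xi^2+3\xi+4}.\tag{12}$$

### B. Figure-Eight State

Identify the plane with $\mathbb C$ for the moment. We seek $z_l=z$ with $\dot z=u(\epsilon t)$ and $z(t+\tau+\delta)=z(t)+\epsilon^2g$, where $\epsilon=L/(\tau+\delta)$ and $g$ is real. Equation (4) is then equivalent to

$$f(\epsilon\partial)u-\tfrac b2(|u|^2-1)u=\epsilon^2g,\qquad\langle u\rangle=\frac{\epsilon^3g}{L},\qquad f(\zeta)=\frac{e^{\delta\zeta}-1-\zeta-\zeta^2/2}{\zeta}.\tag{13}$$

In Sec. IV A we solve Eq. (13) for all small $\epsilon>0$, continuously in $\epsilon$. The solution has $u=\exp(\epsilon^2p/b+i\theta)$ and $\delta=1+\epsilon^2c$. Up to errors $O(\epsilon)$ in every Sobolev norm,

$$\theta=\theta_0,\qquad g=\tfrac16,\qquad 24c=2\sigma+\sigma^{-1},\qquad p=c+\tfrac\sigma6-\tfrac14\kappa^2.\tag{14}$$

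Since $\tau=L/\epsilon-\delta$ takes all large values, this proves parts (i) and (ii) of the theorem. For later use we record that

$$f(\zeta)=\epsilon^2c+\tfrac16\zeta^2+\epsilon^2c\,\zeta+\tfrac1{24}\zeta^3+O(\epsilon^4+|\zeta|^4)\qquad(|\mathrm{Re}\,\zeta|\le1).\tag{15}$$

### C. Linear Modes

From now on the plane is $\mathbb R^2$, $J$ is rotation by $\pi/2$, and $i$ refers to complexification. The dot product is bilinear. Let $M=\frac b2(|u|^2-1)I+b\,uu^T$. The linearization of Eq. (4) splits into equations for the center-of-mass velocity $w$ and for each deviation $y$ from the center of mass:

$$\tfrac12\dot w+w+Mw+\int_{t-\tau}^t w\,dt'=0,\qquad y+\dot y+\tfrac12\ddot y+M\dot y=-\frac{y(t-\tau)}{N-1}.\tag{16}$$

The monodromy operators are compact [15]. In Sec. IV B we show that, for small $\epsilon$ and all $N\ge3$, the multipliers of the second equation lie inside the unit circle.

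For the first equation, put $w=e^{\lambda s}W(s)$ with $s=\epsilon t$ and $|\mathrm{Im}\,\lambda|\le\pi/L$. Write $D=\partial+\lambda$, $\zeta=\epsilon(\lambda+in)$ and $e^{-\lambda L}=1-\epsilon^3\Lambda$. Then

$$(\mathcal F_\lambda-M)W=0,\qquad \mathcal F_\lambda(n)=f(\zeta)-\epsilon^3\Lambda\,e^{\delta\zeta}/\zeta.\tag{17}$$

At $n=0$ the symbol equals $(e^{-\tau\zeta}-1)/\zeta-1-\zeta/2$, which is regular at $\lambda=0$. Rotation and time shift give the periodic solutions $Ju$ and $u'$.

*We claim that, for small $\epsilon$, the multiplier $1$ has algebraic multiplicity two and all other multipliers lie inside the unit circle.*

Suppose not. Then along a sequence $\epsilon\to0$ one of two things happens. Either there is a Floquet solution with $\lambda\ne0$ and $\mathrm{Re}\,\lambda\ge0$, or, with $\lambda=0$, there is a solution $W+sU$ outside $\mathrm{span}(Ju,u')$, with $W$ periodic and $U$ in that span. In both situations $\mathrm{Re}\,\Lambda\ge0$. Along a subsequence, either $|\Lambda|\to\infty$, or $\Lambda\to\Lambda_0\neq0$, or $\Lambda\to\Lambda_0=0$. Write

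$$W=(\epsilon^2q/b)\,u+\phi\,Ju.$$

When $\Lambda\to0$, we subtract from $W$ an element of $\mathrm{span}(Ju,u')$ so that $\langle\phi\rangle=\langle\kappa\phi\rangle=0$. If $\lambda\neq0$, call this element $U$. It produces the right-hand side $-(\mathcal F_\lambda-\mathcal F_0)U$ in Eq. (17), and we set $F=\Lambda U$. If $\lambda=0$, the term $sU$ produces $-(\partial_\lambda\mathcal F_\lambda)|_{0}U$, and we set $F=L\epsilon^{-3}U$. Write $F=h_1Ju+h_2u'$. Because $|\lambda|\lesssim\epsilon^3|\Lambda|$ and $\langle F\rangle=O(\epsilon^3|h|)$, expansion of the symbol gives

$$\epsilon^{-2}(\mathcal F_\lambda-M)W=(\partial^{-1}+\epsilon)F+O(\epsilon^2|h|)\tag{18}$$

in every Sobolev norm. In the other two cases Eq. (18) holds with $h=0$. We normalize by $\|W\|_0+|h|=1$.

Section IV B proves the following estimates. The part of $W$ with $|n|>\epsilon^{-4/5}$ is smaller than every power of $\epsilon$ in every Sobolev norm. Moreover, for all integers $j$,

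$$|\lambda|\lesssim\epsilon^{3/2},\qquad\langle W\rangle=O(\epsilon^3),\tag{19}$$

$$\|(6\Lambda-\partial^3)W\|_j\lesssim\|W\|_{j+2}+\epsilon^{1/5}\|W\|_{j+3}+|h|.\tag{20}$$

If $\Lambda$ is bounded, a subsequence of $(W,h)$ converges smoothly. The limit satisfies $W=\phi e_\perp$, $\langle\phi e_\perp\rangle=0$ and

$$6(\Lambda_0\phi+h_1+h_2\kappa)=\mathcal A\phi-\frac{9X(\phi)}{4\langle\kappa^2\rangle}\,\kappa.\tag{21}$$

By Eq. (8) and $e_\parallel'=\kappa e_\perp$, there is then a periodic vector $\mathbf B$ with

$$\mathbf B'=6(\Lambda_0W+h_1e_\perp),\qquad\langle\mathbf B\cdot\bar W\rangle=-\mathcal H(\phi).\tag{22}$$

### D. Damping

We now show that $\mathrm{Re}\,\Lambda<0$ in each case, which is the desired contradiction.

The first two cases rest on one exact identity. Since $M$ is real and symmetric, Eq. (17) implies $\sum_n\mathrm{Im}\,\mathcal F_\lambda(n)|W_n|^2=0$. For $0<|n|\le\epsilon^{-4/5}$, Eqs. (15) and (19) give

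$$\epsilon^{-2}\,\mathrm{Im}\,\mathcal F_\lambda(n)=\frac{\mathrm{Re}\,\Lambda}{n}-\epsilon\Big(\mathrm{Im}\,\Lambda+\frac{n^3}{24}-cn\Big)+o(\epsilon)(|\Lambda|+|n|^3).$$

On this scale the term $n=0$ contributes $O(\epsilon^3)$, and larger $|n|$ are negligible. Therefore

$$\mathrm{Re}\,\Lambda\sum_{n\ne0}\frac{|W_n|^2}{n}=\epsilon\sum_{n\neq0}\Big[\mathrm{Im}\,\Lambda+\frac{n^3}{24}-cn+o(1)(|\Lambda|+|n|^3)\Big]|W_n|^2.\tag{23}$$

*Fast oscillations, $|\Lambda|\to\infty$.* Put $n_*=|6\Lambda|^{1/3}$. Equation (20) with $j=0$ gives first $\|W\|_3\lesssim n_*^3$, and then $\|(6\Lambda-\partial^3)W\|_0=o(n_*^3)$. Along a subsequence, therefore, $6\Lambda/n_*^3\to\mp i$ and the weights $|W_n|^2$ concentrate at $n/n_*=\pm1$. Their sixth moments in $n/n_*$ are bounded. By Eq. (20) with $j=-3$, so are their sixth moments in $n_*/n$ over $n\ne0$. We may thus pass to the limit in Eq. (23), and obtain

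$$\mathrm{Re}\,\Lambda=-\big[\tfrac18+o(1)\big]\epsilon\,n_*^4<0.$$

*Shape oscillations, $\Lambda_0\neq0$.* Put $6\Lambda_0=i\omega$ and $\psi=\phi+9X(\phi)\kappa/(4i\omega\langle\kappa^2\rangle)$. Since $X(\psi)=X(\phi)$ and $\phi\ne0$, we have $\psi\ne0$. Equation (21) gives $\mathcal A\psi=i\omega\psi$, so Sec. II A applies. Rescale $\phi$ and $\psi$ so that Eq. (9) holds.

By Eq. (22), the sum on the left of Eq. (23) tends to $-\mathcal H(\phi)/\omega$, and $\mathcal H(\phi)=\mathcal H(\psi)>0$. The sum on the right tends to

$$\Gamma=\tfrac\omega6\|\phi\|_0^2+\tfrac1{24}\mathrm{Im}\big\langle\phi''\bar\phi'+(3\kappa^2-2\sigma-\sigma^{-1})\phi'\bar\phi\big\rangle,$$

where we used $\sum n^3|W_n|^2=\mathrm{Im}\langle W''\cdot\bar W'\rangle$. Hence $\mathrm{Re}\,\Lambda/\epsilon\to-\omega\Gamma/\mathcal H(\phi)$, and we must show that $\omega\Gamma>0$.

Pairing Eq. (21) with $\bar\phi$ eliminates $\langle\phi''\bar\phi'\rangle$. With $\eta=2\sigma-1/(3\sigma)<1$, the result is

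$$8\Gamma=\omega\|\phi\|_0^2+\big\langle(3C+\eta)\,\mathrm{Im}(\phi'\bar\phi)\big\rangle-\frac{3\,\mathrm{Im}(X\langle\kappa\bar\phi\rangle)}{4\langle\kappa^2\rangle}.\tag{24}$$

Equation (11) gives $\phi=\psi-\frac94\kappa\langle\kappa\psi\rangle/\langle\kappa^2\rangle$. Also $\langle(3C+\eta)(\kappa\psi'-\kappa'\psi)\rangle=2X$, because $\langle\kappa\psi'\rangle=\langle S\psi\rangle=0$. The three terms of Eq. (24) are therefore

$$\omega\|\psi\|_0^2+\tfrac9{16}\omega G,\qquad\big\langle(3C+\eta)\,\mathrm{Im}(\psi'\bar\psi)\big\rangle-\tfrac92\omega G,\qquad\tfrac{15}{16}\omega G.$$

Using Eqs. (6), (9), (10) and (12), we conclude that

$$\begin{aligned}8\omega\Gamma&=\nu^2\xi\,(\xi^2-\eta\xi+2)-3\omega^2G\\&\ge\nu^2\xi\Big[\xi^2-\xi+2-\frac{6(\xi^2+1)}{\xi^2+3\xi+4}\Big]=\nu^2\xi\,\frac{\xi^4+2\xi(\xi-1)^2+\xi^2+2}{\xi^2+3\xi+4}>0.\end{aligned}$$

*Slow modes, $\Lambda_0=0$.* Here $\phi\ne0$, since otherwise Eq. (21) gives $h=0$, contrary to the normalization. As $\langle\phi\rangle=\langle\kappa\phi\rangle=0$, we have $\mathcal H(\phi)>0$. Equation (22) then shows that $h_1\ne0$ and

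$$\langle e_\perp\cdot\partial^{-1}W\rangle=\mathcal H(\phi)/(6\bar h_1)$$

in the limit. Now pair Eq. (18) with $Ju$. The mode $n=0$ contributes $O(\epsilon^3)$, so

$$\epsilon^{-2}\big\langle Ju\cdot(f(\epsilon\partial)-M)W\big\rangle=\big\langle Ju\cdot(\partial^{-1}+\epsilon)(\Lambda W+F)\big\rangle+O(\epsilon^2).\tag{25}$$

By Eq. (13), $\epsilon^{-2}(f(\epsilon\partial)-M)Ju$ is a bounded constant vector. After transposing, Eqs. (15) and (19) show that the left side of Eq. (25) equals

$$-2\epsilon\big\langle W\cdot J(cu'+\tfrac1{24}u''')\big\rangle+O(\epsilon^2)=-\tfrac\epsilon8\langle\kappa^2\phi'\rangle+o(\epsilon).$$

The mean of Eq. (21) gives $\langle\kappa^2\phi'\rangle=4h_1$. On the right side, $\langle Ju\cdot\partial^{-1}F\rangle=0$ exactly and $\langle Ju\cdot F\rangle\to h_1$. Hence

$$\Lambda/\epsilon\to-9|h_1|^2/\mathcal H(\phi)<0.$$

This proves the claim of Sec. II C.

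### E. Nonlinear Stability

The center-of-mass velocity, the deviations from the center of mass, and their velocities obey a closed, smooth retarded equation. Our state is a periodic solution of it, with linearization (16). Its period exceeds $\tau$, so the semiflow is jointly $C^1$ at times near one period [15].

Take the affine section through the orbit along the spectral complement of $Ju$ and $u'$. Flow for about one period, then rotate by a small angle to return to the section. By the implicit function theorem, this defines a $C^1$ map from a neighborhood of the base point to the section. Its derivative along the section is the monodromy operator on that complement, which has spectral radius less than one.

The iterates therefore converge geometrically, and the corrections to the return time and angle are summable. Thus velocities and deviations converge exponentially to those of a rotated, time-shifted copy of the state. Integrating the center-of-mass velocity supplies the translation and proves part (iii).

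## III. CONCLUSION

For every coupling strength, every $N\ge3$ and all sufficiently long delays, Eq. (1) has a stable, drifting figure-eight. The ring and rotating states of [4] therefore cannot account for generic initial data. Equation (3) also shows that stable migration is possible at a speed of order $\tau^{-3}$, far beyond the delay at which straight flight ceases to exist.

The result is local and concerns the noiseless model. We have not estimated $\tau_0$ or the size of the basin, so it does not conflict with what [2,4] observe in typical simulations. The formulas of Sec. II D suggest a relaxation time of order $\tau^5$, although we prove only that the decay is exponential. Finding the shortest delay at which the figure-eight is stable would be the natural first step toward an experiment.

## IV. APPENDIX

### A. Construction of the State

Put $\delta=1+\epsilon\gamma$ and $u=(1+2\epsilon\gamma/b)^{1/2}\exp(\epsilon^2r+i\theta)$. We impose $\theta(s+L/2)=-\theta(s)$ and $r(s+L/2)=r(s)$, a symmetry that Eq. (13) respects. Define

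$$\chi(\zeta)=\frac{e^\zeta-1-\zeta-\zeta^2/2}{\zeta^3},\qquad A_x\phi=\int_0^x\phi(s+\epsilon x')\,dx'.$$

We have $f(\epsilon\partial)u=\int_0^\delta u(s+\epsilon x)\,dx-u-\epsilon u'/2$, and

$$u(s+\epsilon x)/u(s)=\exp\big\{i\epsilon A_x\theta'+\epsilon^2[r(s+\epsilon x)-r(s)]\big\}.$$

Divide the first equation in (13) by $\epsilon^2u$ and split the integral at $x=1$. The imaginary and real parts are

$$\chi(\epsilon\partial)\theta''+\gamma A_1\theta'+g\sin\theta=\epsilon R_1,\tag{26}$$

$$\big[b-\epsilon^2\partial^2\chi(\epsilon\partial)\big]r=-\tfrac12\int_0^1(A_x\theta')^2dx-g\cos\theta+\epsilon R_2.\tag{27}$$

For $j\ge1$, the remainders map $(\theta,r,\gamma,g)\in H^{j+1}\times H^j\times\mathbb R^2$ to $H^j$. They are bounded and Lipschitz on bounded sets, uniformly in $\epsilon$, because $H^j$ is an algebra and shifts are isometries.

By Eq. (5), neither $\chi(\zeta)$ nor $b-\zeta^2\chi(\zeta)$ vanishes on the imaginary axis. Their behavior at zero and infinity shows that, on this axis, $|1/\chi-6|\lesssim|\zeta|$ and $|b-\zeta^2\chi|\gtrsim1$. Hence Eq. (27) determines $r$, by contraction, as a uniformly Lipschitz function of $(\theta,\gamma,g)$.

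On antiperiodic functions, $(\chi\partial^2)^{-1}-6\partial^{-2}$ and $\partial^{-2}(A_1-1)$ are $O(\epsilon)$ as maps $H^j\to H^{j+1}$. Equation (26), the condition on $\langle u\rangle$, and a choice of phase thus become

$$\theta+6\partial^{-2}(\gamma\theta'+g\sin\theta)=O(\epsilon),\qquad\langle\cos\theta\rangle=O(\epsilon),\qquad\langle\kappa\theta\rangle=0,$$

with errors that are also $O(\epsilon)$ in Lipschitz norm. The imaginary part of $\langle u\rangle$ vanishes by symmetry.

The left sides vanish at $(\theta_0,0,1/6)$, and their derivative there is the identity plus a compact operator. A kernel vector $(\phi,\hat\gamma,\hat g)$ satisfies $\ell\phi=6\hat\gamma\kappa+6\hat gS$ and $\langle S\phi\rangle=\langle\kappa\phi\rangle=0$. By symmetry $\langle\phi\rangle=\langle C\phi\rangle=0$. Pairing with $\kappa$ gives $\hat\gamma=0$. Pairing with $\phi$ gives $\mathcal H(\phi)=0$, so $\phi=0$ and $\hat g=0$.

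The derivative is therefore invertible. Contraction gives a locally unique solution within $O(\epsilon)$ of $(\theta_0,0,1/6)$, continuous in $\epsilon>0$. By uniqueness, different $j$ give the same solution for small $\epsilon$. In particular $c=\gamma/\epsilon$ and $p$ are bounded. Inserting Eq. (15) into Eq. (13) now yields

$$\tfrac16\theta''+g\sin\theta+\epsilon\big[c\theta'+\tfrac1{24}(\theta'''-\theta'^3)\big]=O(\epsilon^2),\qquad c-p-\tfrac16\theta'^2=g\cos\theta+O(\epsilon).$$

Averaging the first relation against $\theta'$ gives $24c\langle\kappa^2\rangle=\langle S^2+\kappa^4\rangle+O(\epsilon)$. Together with the second relation and Eq. (6), this proves Eq. (14).

### B. Estimates for Modes That Do Not Decay

*Frequency cutoff.* Multiplying Eq. (18) by $\epsilon^3D$ gives

$$e^{-\lambda\epsilon\tau}W(s+\epsilon\delta)=\big(1+\epsilon D+\tfrac12\epsilon^2D^2\big)W+\epsilon D(MW)+O(\epsilon^3|h|).\tag{28}$$

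Let $V=(\epsilon^2q/b,\phi)$ be the components of $W$ in the frame $(u,Ju)$. In this frame $M=\mathrm{diag}(b,0)+O(\epsilon^2)$. Derivatives and shifts of the frame contribute $O(\epsilon)(\|V\|_j+\|\epsilon DV\|_j)$. Applying Eq. (5) with $B=1+b$ and $B=1$, we get

$$[1-O(\epsilon)]\Big(\|V\|_j^2+\tfrac14\|\epsilon^2D^2V\|_j^2\Big)^{1/2}\le|e^{-\lambda\epsilon\tau}|\,\|V\|_j+O(\epsilon)|h|.\tag{29}$$

The same calculation applies to a Floquet solution of the second equation in (16) with $\mathrm{Re}\,\lambda\ge0$. There $h=0$, and the right side gains the factor $1/(N-1)\le1/2$. This is impossible for small $\epsilon$, uniformly in $N$, as asserted in Sec. II C.

Returning to $W$, note that $|\lambda+in|\ge|n|/2$. Equation (29) gives $\|V\|_{j+2}\lesssim\epsilon^{-3/2}(\|V\|_j+|h|)$, so $\|V\|_{2j}\lesssim\epsilon^{-3j/2}$ for all $j\ge0$. Since $4/5>3/4$, the modes with $|n|>\epsilon^{-4/5}$ are smaller than every power of $\epsilon$. Up to such errors,

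$$\epsilon\|\cdot\|_{j+1}\lesssim\epsilon^{1/5}\|\cdot\|_j\qquad(j\in\mathbb Z)\tag{30}$$

for each of $q$, $\phi$ and $W$. We omit these errors, and check below that they are harmless.

If $h=0$, Eq. (29) gives $\mathrm{Re}\,\lambda=O(\epsilon)$, and then Eq. (28) gives $e^{-\lambda L}\to1$. In all three cases, therefore, $\lambda\to0$ and $|\lambda|\lesssim\epsilon^3|\Lambda|$.

*Moving frame.* Multiplying Eq. (18) by $De^{-\epsilon\delta D}$ gives

$$\Lambda W+F=\epsilon^{-2}De^{-\epsilon\delta D}\big[f(\epsilon D)-M\big]W+O(\epsilon^2|h|).\tag{31}$$

Here $\epsilon^{-2}MW=[p+O(\epsilon^2)]W+|u|^2qu$. With $Z=\phi Ju$, the right side expands as

$$D[(c-p)Z-qu]+\tfrac16D^3Z+\epsilon\big[D^2(pZ+qu)-\tfrac18D^4Z\big]+\cdots.$$

The term of order $\epsilon^l$ contains at most $l+3$ derivatives of $\phi$ and $l+1$ derivatives of $q$. The highest derivative of $\phi$ occurs only along $Ju$, and that of $q$ only along $u$. By Eq. (30), the remainder after sufficiently many terms is negligible. The terms in $\phi$ in which $D$ never acts on $\phi$ cancel, by Eq. (13).

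Writing $\varkappa=\theta'$, the two components are

$$\begin{aligned}\Big(\frac{\epsilon^2\Lambda}{b}+D-\epsilon D^2+\epsilon\varkappa^2\Big)q+\tfrac12D(\varkappa D\phi)=\epsilon\Big[&\tfrac12\varkappa D^3\phi+\tfrac34\varkappa'D^2\phi\\&+\big(\tfrac12\varkappa''-\tfrac12\varkappa^3-2p\varkappa\big)D\phi\Big]+R_\parallel,\end{aligned}\tag{32}$$

$$\Lambda\phi+h_1+h_2\kappa=\tfrac16D^3\phi-\tfrac\epsilon8D^4\phi-\big(\tfrac14\kappa^2+\tfrac\sigma6\big)D\phi-\kappa q+R_\perp.\tag{33}$$

For all integers $j$, the remainders satisfy

$$\|R_\parallel\|_j\lesssim\epsilon^2(\|\phi\|_{j+4}+\|q\|_{j+3}+|h|),$$

$$\|R_\perp\|_j\lesssim\epsilon^2\|\phi\|_{j+5}+\epsilon(\|\phi\|_{j+2}+\|q\|_{j+1}+|h|).$$

*Size of $\Lambda$.* Put $\mu=\epsilon^2\Lambda/b+\lambda$, so that $\mathrm{Re}\,\mu\ge0$, and let $\mathcal P=\mu+\partial-\epsilon\partial^2+\epsilon\varkappa^2$. For any periodic $x$,

$$\mathrm{Re}\langle\bar x\,\mathcal Px\rangle\ge\epsilon(\|x'\|_0^2+\|\varkappa x\|_0^2)\gtrsim\epsilon\|x\|_1^2.$$

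Together with $|\mu+in+\epsilon n^2|\ge\epsilon n^2$, this gives $\epsilon\|x\|_2\lesssim\|\mathcal Px\|_0$. The same holds for the adjoint, so by duality $\epsilon\|x\|_0\lesssim\|\mathcal Px\|_{-2}$. Equations (30) and (32) now give

$$\epsilon\|q\|_0\lesssim\|\phi\|_0+|h|.$$

By the normalization, $\|\phi\|_0+|h|\gtrsim1$. Hence $\|\phi\|_j+|h|\gtrsim\epsilon^{|j|}$, which absorbs the errors omitted from Eq. (30).

Suppose that $h=0$. The symbol $\Lambda+in^3/6+\epsilon n^4/8$ has real part at least $\epsilon n^4/8$, so Eq. (33) gives $\epsilon\|\phi\|_4\lesssim\|\phi\|_2+\epsilon^{-1}\|\phi\|_0$. By interpolation, $\|\phi\|_4\lesssim\epsilon^{-2}\|\phi\|_0$ and $\|\phi\|_3\lesssim\epsilon^{-3/2}\|\phi\|_0$. Using Eq. (33) again, we find $|\Lambda|\lesssim\epsilon^{-3/2}$. If $h\ne0$, this bound is trivial. Thus $|\lambda|\lesssim\epsilon^{3/2}$ and $\mu\to0$.

*Elimination of the speed.* Since $|\mu+in|\gtrsim|n|$ for $n\ne0$, Eq. (32) gives

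$$\|q-\langle q\rangle\|_j\lesssim\|\phi\|_{j+1}+|h|+o(1)\|q\|_j.$$

Since $|\mu+\epsilon\langle\varkappa^2\rangle|\gtrsim\epsilon$ and $\lambda=o(\epsilon)$, the mean of Eq. (32) gives $|\langle q\rangle|\lesssim\|q-\langle q\rangle\|_j+\|\phi\|_j+|h|$. Therefore

$$\|q\|_j\lesssim\|\phi\|_{j+1}+|h|\qquad(j\in\mathbb Z).\tag{34}$$

Inserting this into Eq. (31) proves Eq. (20). It also shows that $\langle MW\rangle=O(\epsilon^2)$. As $|\mathcal F_\lambda(0)|$ is comparable to $1/\epsilon$, the mean of Eq. (18) completes the proof of Eq. (19).

*The limit.* If $\Lambda$ is bounded, Eqs. (20) and (34) bound $W$, $\phi$ and $q$ in every $H^j$. A subsequence converges smoothly. By Eq. (19) the limit satisfies $\langle\phi e_\perp\rangle=0$, and hence $\langle\kappa\phi'\rangle=0$.

Equation (32) gives $q=q_0-\kappa\phi'/2$ with $q_0$ constant. Since now $\mu=O(\epsilon^2)$, its mean divided by $\epsilon$ gives

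$$\langle\kappa^2q\rangle=\big\langle(\tfrac14\kappa''-\tfrac12\kappa^3-2p\kappa)\phi'\big\rangle=-\tfrac18X(\phi),$$

where we used Eq. (14) and $\kappa''=\sigma\kappa-\kappa^3/2$. Hence $q_0=3X(\phi)/(8\langle\kappa^2\rangle)$. Substitution into Eq. (33) yields Eq. (21).
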